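\documentclass[10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[width=16cm,height=24cm,top=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bn}{\mathbf{n}}

\begin{document}

\begin{frontmatter}
\title{A short well-posedness analysis for the Helmholtz model of turbofan noise reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The optimization of an acoustic liner rests on the unique solvability of a Helmholtz problem with mixed boundary conditions. Yang and Gunzburger proved this for every positive wavenumber and every impedance with positive resistance. A simpler, self-contained proof is given here. One energy identity and the symmetry of the problem replace the refined trace inequality, the G\r{a}rding inequality, and the Fredholm alternative. The continuation property that is needed is derived from the fundamental solution. In addition, an impedance minimizing the conditional value-at-risk is shown to exist without the stability assumption of the original analysis.
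\end{abstract}

\begin{keyword}
Helmholtz equation \sep impedance boundary condition \sep well-posedness \sep conditional value-at-risk
\end{keyword}
\end{frontmatter}

\section{Introduction}

Part of the fan noise of an aircraft engine can be absorbed by a liner mounted in the inlet. In a time-harmonic model, the liner is described by one complex number, its impedance, and the sound pressure solves the Helmholtz equation. Yang and Gunzburger \cite{YG} treat the wavenumber and the source amplitude as random and choose the impedance by minimizing the conditional value-at-risk (CVaR) of the acoustic energy. Their main theorem \cite[Theorem 1]{YG} states that the model has exactly one weak solution, with no exceptional wavenumbers. Their second theorem, on the existence of an optimal impedance, is derived from an assumed stability estimate and an argument of Kouri and Surowiec \cite{KS}.

The usual proof of such a well-posedness result combines the Fredholm alternative with the unique continuation principle; see Melenk \cite[Section 8.1]{Melenk}. Before the Fredholm alternative can be applied, the boundary terms have to be controlled. In \cite{YG}, a trace inequality with a small parameter is used to obtain a G\r{a}rding inequality. For closely related mixed problems, Graham and Sauter \cite[Theorem 2.4]{GS} use the trace theorem in $H^{3/4}$, and Magoul\`es et al.\ \cite[Theorem 1]{MNOR} use the compactness of the trace. Each of these three papers then quotes Fredholm theory for existence and a continuation theorem for uniqueness.

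In this paper, we prove a lower bound for the Helmholtz operator directly. Along a sequence that violates the bound, absorption forces the boundary terms to zero, whatever the sign of the reactance, so that they never have to be estimated. The same identity shows that the limit of the sequence is nonzero and vanishes on the far-field boundary. An explicit integral formula rules this out. Because the operator is complex symmetric, the lower bound also yields existence.

The individual devices are not new. Lower bounds by compactness and contradiction are classical; see Peetre \cite{Peetre}. The closest use that we know of is by Yue \cite[Theorem 4.2]{Yue}, who takes imaginary and then real parts along a normalized sequence to prove the stability of a discontinuous Galerkin scheme, and concludes by unique continuation. The derivation of analyticity from a fundamental solution is a textbook argument \cite[Section 4.4]{Hormander}. Its application to solutions with vanishing Cauchy data is also known \cite[Section 2.2]{CK}, \cite[Theorem 12.1]{Lanza}. Our contribution is to arrange these devices into a complete proof of the theorem of \cite{YG} that needs none of the heavier results above.

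Section~\ref{sec:problem} describes the state equation and the optimization problem. The main theorem is proved in Section~\ref{sec:wp}, and the existence of an optimal impedance in Section~\ref{sec:opt}.

\section{The stochastic optimization problem}\label{sec:problem}

The acoustic domain $D\subset\mathbb{R}^3$ is bounded, connected, and Lipschitz, as is implicit in \cite{YG}. Up to a set of surface measure zero, $\partial D$ is the union of disjoint, relatively open parts $\Gamma_1,\dots,\Gamma_5$. The fan $\Gamma_1$, the liner $\Gamma_2$, and the far-field boundary $\Gamma_4$ are nonempty. Given a wavenumber $k>0$, an amplitude $\mu=\mu_{\rm r}+i\mu_{\rm i}$, and an impedance $\xi=\xi_{\rm r}+i\xi_{\rm i}$ with $\xi_{\rm r}>0$, the pressure satisfies
\begin{equation}\label{state}
\left\{
\begin{array}{ll}
-\Delta p-k^2p=0 & \mbox{in } D\\[0.1cm]
p=\mu g & \mbox{on } \Gamma_1\\[0.1cm]
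\partial_{\bn}p+i\frac{k}{\xi}p=0 & \mbox{on } \Gamma_2\\[0.1cm]
\partial_{\bn}p=0 & \mbox{on } \Gamma_3\cup\Gamma_5\\[0.1cm]
\partial_{\bn}p+ikp=0 & \mbox{on } \Gamma_4.
\end{array}
\right.
\end{equation}
Here $g\in H^{1/2}(\Gamma_1)$, and we fix any $p_g\in H^1(D)$ whose trace on $\Gamma_1$ is $g$. We write $\eta=1/\xi$ for the admittance and also allow the hard wall $\xi=\infty$, so that $\eta$ ranges over
\[
\mathbb{H}=\{\eta\in\mathbb{C}:\Re\eta>0\}\cup\{0\}.
\]

All functions are complex valued. The norm of $L^2(\Sigma)$ is denoted by $\norm{\cdot}_{0,\Sigma}$. The space $H^1(D)$ has the norm given by $\norm{u}_{1,D}^2=\norm{u}_{0,D}^2+\norm{\nabla u}_{0,D}^2$, with inner product $(\cdot,\cdot)_{1,D}$. Let $V_0=\{v\in H^1(D):v|_{\Gamma_1}=0\}$ and
\[
a(u,v)=\int_D(\nabla u\cdot\nabla\overline v-k^2u\overline v)\,d\bx
+ik\eta\int_{\Gamma_2}u\overline v\,ds+ik\int_{\Gamma_4}u\overline v\,ds .
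\]
A \emph{weak solution} of \eqref{state} is a function $p\in\mu p_g+V_0$ such that $a(p,v)=0$ for all $v\in V_0$.

The random vector $\vartheta=[k,\mu_{\rm r},\mu_{\rm i}]$ has a probability density $\rho$ on a bounded set $\Lambda\subset\mathbb{R}^+\times\mathbb{R}^2$. Fix a confidence level $\beta\in(0,1)$ and constants $\gamma_{\rm p}>0$ and $\gamma\ge0$, and let $X(\vartheta,\xi)=\norm{p}_{0,D}^2/\gamma_{\rm p}$. With the CVaR written in the form due to Rockafellar and Uryasev \cite{RU}, the problem posed in \cite{YG} is to minimize
\begin{equation}\label{cost}
J(\xi,\alpha)=\frac12\Big[\alpha+\frac1{1-\beta}\int_\Lambda\big[X(\vartheta,\xi)-\alpha\big]^+\rho(\vartheta)\,d\vartheta\Big]+\frac\gamma2|\xi|^2
\end{equation}
over $\alpha\in\mathbb{R}$ and a set $Z$ of admissible impedances, where $[t]^+=\max\{t,0\}$.

\section{Mathematical analysis}

Besides elementary Hilbert space theory and the identity theorem for real-analytic functions, the proof of the main theorem uses three standard facts (see, e.g., \cite{McLean}).
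\begin{itemize}
\item[(F1)] The trace map $H^1(D)\to L^2(\partial D)$ is bounded, and Green's formula
\[
\int_D(\nabla u\cdot\nabla\phi+u\Delta\phi)\,d\bx=\int_{\partial D}u\,\partial_{\bn}\phi\,ds
\]
holds for $u\in H^1(D)$ and $\phi\in C_c^\infty(\mathbb{R}^3)$.
\item[(F2)] The embedding $H^1(D)\subset L^2(D)$ is compact.
\item[(F3)] Let $\Phi(\bx)=e^{ik|\bx|}/(4\pi|\bx|)$. For $f\in C_c^\infty(\mathbb{R}^3)$, the function $\Phi*f$ is smooth and $(\Delta+k^2)(\Phi*f)=-f$.
\end{itemize}
By (F1) and the Riesz representation theorem, the relations
\[
(Au,v)_{1,D}=a(u,v),\qquad (b,v)_{1,D}=a(p_g,v)\qquad\forall u,v\in V_0
\]
define a bounded operator $A=A(k,\eta)$ on $V_0$ and an element $b=b(k,\eta)$ of $V_0$. For $u\in V_0$, the function $\mu p_g+u$ is a weak solution if and only if $Au=-\mu b$.

\subsection{Well-posedness of the state equation}\label{sec:wp}

\begin{lem}\label{lem:cont}
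Let $G\subset\mathbb{R}^3$ be open and connected, and let $w\in L^2(G)$ satisfy
\[
\int_Gw\,(\Delta+k^2)\phi\,d\bx=0\qquad\forall\phi\in C_c^\infty(G).
\]
If $w$ vanishes on a nonempty open subset of $G$, then $w=0$.
\end{lem}

\begin{proof}
Take an open ball $U$ with $\overline U\subset G$ and a function $\chi\in C_c^\infty(G)$ equal to $1$ near $\overline U$. For $f\in C_c^\infty(U)$, test with $\phi=\chi\,(\Phi*f)$. By (F3),
\[
(\Delta+k^2)\phi=-f+2\nabla\chi\cdot\nabla(\Phi*f)+(\Delta\chi)(\Phi*f).
\]
Because $f$ is arbitrary, Fubini's theorem gives
\begin{equation}\label{rep}
w(\by)=\int_{\operatorname{supp}\nabla\chi}w(\bx)\big[2\nabla\chi(\bx)\cdot\nabla\Phi(\bx-\by)+\Delta\chi(\bx)\,\Phi(\bx-\by)\big]\,d\bx
\quad\mbox{for a.e. }\by\in U.
\end{equation}
In this integral, $|\bx-\by|\ge d$ for some fixed $d>0$. If $\by$ is given an imaginary part of length less than $d/2$, then $\sum_j(x_j-y_j)^2$ has real part at least $3d^2/4$. With its principal square root in place of $|\bx-\by|$, the bracket in \eqref{rep} is bounded and holomorphic in $\by$. Hence $w$ has a real-analytic representative on every such $U$, and therefore on $G$. The identity theorem gives $w=0$.
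\end{proof}

\begin{thm}\label{thm:wp}
Let $k>0$ and $\mu\in\mathbb{C}$, and let $\xi_{\rm r}>0$ or $\xi=\infty$. Then $A$ has a bounded inverse, so that \eqref{state} has exactly one weak solution, namely $p=\mu(p_g-A^{-1}b)$.
\end{thm}

\begin{proof}
It suffices to find a constant $C$ such that
\begin{equation}\label{lower}
\norm{u}_{1,D}\le C\norm{Au}_{1,D}\qquad\forall u\in V_0.
\end{equation}
Indeed, $A$ is then injective and has closed range. If $v$ is orthogonal to the range, then $a(\overline v,\overline u)=a(u,v)=0$ for all $u\in V_0$. Thus $A\overline v=0$, so $v=0$ and $A$ is onto.

Suppose that \eqref{lower} fails. Then there are $u_n\in V_0$ with $\norm{u_n}_{1,D}=1$ and $Au_n\to0$. By (F2), we may assume that $u_n$ converges to some $u$, weakly in $V_0$ and strongly in $L^2(D)$. Then $Au=0$, and
\begin{equation}\label{energy}
a(u_n,u_n)=1-(1+k^2)\norm{u_n}_{0,D}^2+ik\eta\norm{u_n}_{0,\Gamma_2}^2+ik\norm{u_n}_{0,\Gamma_4}^2\longrightarrow0.
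\end{equation}
The imaginary part is $k(\Re\eta)\norm{u_n}_{0,\Gamma_2}^2+k\norm{u_n}_{0,\Gamma_4}^2$. Because $\Re\eta>0$ or $\eta=0$, both boundary terms in \eqref{energy} tend to zero. The trace map is weakly continuous, so we obtain
\begin{equation}\label{limit}
u|_{\Gamma_4}=0\qquad\mbox{and}\qquad(1+k^2)\norm{u}_{0,D}^2=1.
\end{equation}

Let $B$ be an open ball centered on $\Gamma_4$ with $B\cap\partial D\subset\Gamma_4$. The set $G=D\cup B$ is open and connected. Every $\phi\in C_c^\infty(G)$ vanishes near $\partial D\setminus\Gamma_4$, whereas $u$ vanishes on $\Gamma_4$. Hence $\overline\phi|_D\in V_0$, and all boundary integrals drop out of $a(u,\overline\phi)$ and of Green's formula:
\[
0=a(u,\overline\phi)=\int_D(\nabla u\cdot\nabla\phi-k^2u\phi)\,d\bx=-\int_Du\,(\Delta+k^2)\phi\,d\bx .
\]
Let $w\in L^2(G)$ equal $u$ in $D$ and $0$ elsewhere. It vanishes on the open set $B\setminus\overline D$, which is nonempty because $D$ is Lipschitz. Lemma~\ref{lem:cont} gives $u=0$, which contradicts \eqref{limit}.
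\end{proof}

\begin{rem}
Theorem~\ref{thm:wp} contains \cite[Theorem 1]{YG}, with no restriction on the shape of $D$, the size of $k$, or the sign of $\xi_{\rm i}$. When $\xi_{\rm i}<0$, the liner contributes a negative term to $\Re a(u,u)$. This is the term for which the refined trace inequality is used in \cite{YG}. In \eqref{energy}, it is a fixed multiple of the energy absorbed by the liner, and so it tends to zero. Also, $w$ only has to be square integrable, so that neither an $H^1$ extension nor a boundary value problem on $G$ is required.
\end{rem}

\subsection{Existence of an optimal impedance}\label{sec:opt}

The closure of $\Lambda$ may contain points with $k=0$, so we include this value in the next statement.

\begin{prop}\label{prop:cont}
The operator $A^{-1}$ depends continuously, in norm, on $(k,\eta)\in[0,\infty)\times\mathbb{H}$. The weak solution $p\in H^1(D)$ depends continuously on $(k,\mu,\eta)\in[0,\infty)\times\mathbb{C}\times\mathbb{H}$.
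\end{prop}

\begin{proof}
For $k>0$, the operator $A$ is invertible by Theorem~\ref{thm:wp}. For $k=0$, the Poincar\'e inequality $\norm{v}_{0,D}\le C\norm{\nabla v}_{0,D}$ on $V_0$ makes $a$ an equivalent inner product, so $A$ is again invertible. Both $A$ and $b$ are polynomials in $(k,\eta)$, inversion is continuous on the set of invertible operators, and $p=\mu(p_g-A^{-1}b)$.
\end{proof}

\begin{rem}
If $u\in V_0$ satisfies $a(u,v)=\int_Df\overline v\,d\bx+\int_{\Gamma_2\cup\Gamma_4}q\overline v\,ds$ for all $v\in V_0$, then (F1) gives
\[
k\norm{u}_{0,D}+\norm{\nabla u}_{0,D}\le C(1+k)\norm{A(k,\eta)^{-1}}\big(\norm{f}_{0,D}+\norm{q}_{0,\Gamma_2\cup\Gamma_4}\big),
\]
where $C$ depends only on $D$. Thus the first estimate in \cite[Assumption 1]{YG} always holds with a continuous coefficient. The polynomial growth as $k\to\infty$ that is also assumed there is neither claimed nor needed here.
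\end{rem}

The admissible set is left unspecified in \cite[Theorem 2]{YG}. We impose two conditions on it, and show in Remark~\ref{rem:sharp} that neither can be omitted.

\begin{thm}\label{thm:opt}
Let $\gamma\ge0$, and let $Z$ be a nonempty closed subset of $\mathbb{C}$ contained in $\{\xi_{\rm r}>0\}$. If $\gamma=0$ and $Z$ is unbounded, adjoin the hard wall $\xi=\infty$ to $Z$, the last term of \eqref{cost} being absent. Then $J$ attains its minimum on $Z\times\mathbb{R}$.
\end{thm}

\begin{proof}
The set $Z\cup\{\infty\}$ is compact in the Riemann sphere, and $\xi\mapsto1/\xi$ maps it continuously into $\mathbb{H}$. By Proposition~\ref{prop:cont}, $X$ is continuous on the compact set $\overline\Lambda\times(Z\cup\{\infty\})$. Hence $0\le X\le M$ for some $M$, and $J$ is continuous by dominated convergence. As a function of $\alpha$, $J$ decreases on $(-\infty,0]$ and increases on $[M,\infty)$, so we may restrict $\alpha$ to $[0,M]$. If $\gamma=0$, then $Z$ is compact. If $\gamma>0$, the bound $J\ge\gamma|\xi|^2/2$ allows us to restrict $\xi$ to a compact subset of $Z$. In either case, a continuous function is minimized over a nonempty compact set.
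\end{proof}

\begin{rem}\label{rem:sharp}
Closedness cannot be omitted. If $g=0$ and $\gamma>0$, then $\min_\alpha J(\xi,\alpha)=\gamma|\xi|^2/2$, which has no minimum on the open half-plane $\{\xi_{\rm r}>0\}$.

The hard wall cannot be omitted either. Let $\gamma=0$ and $g=1$. Replace $ik\eta$ in the form $a$ by a complex parameter $\sigma$, and let $E(k,\sigma)=\norm{p}_{0,D}^2$ for $\mu=1$. The operator $A$ is invertible near $(k,\sigma)=(0,0)$, so $E$ is smooth there. For $k=0$, we have $p=1-\sigma h+O(|\sigma|^2)$, where $h\in V_0$ is the real, nonzero solution of
\[
\int_D\nabla h\cdot\nabla\overline v\,d\bx=\int_{\Gamma_2}\overline v\,ds\qquad\forall v\in V_0.
\]
Testing with $\min\{h,0\}$ shows that $h\ge0$. Therefore $\partial E/\partial(\Re\sigma)=-2\int_Dh\,d\bx<0$ at the origin. Take $\Lambda=[k_0,2k_0]\times[1,2]^2$ with $k_0>0$ small, and then $Z=\{1-i\tau:\tau\ge\tau_0\}$ with $\tau_0$ large. On this closed ray, $\sigma=-k/\tau+O(\tau^{-2})$. Hence there is $c>0$ such that $X(\vartheta,1-i\tau)\ge X(\vartheta,\infty)+c/\tau$ for all $\vartheta\in\Lambda$ and $\tau\ge\tau_0$. It follows that
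\[
J(1-i\tau,\alpha)\ge J\Big(\infty,\alpha-\frac c\tau\Big)+\frac c{2\tau}>\min_{\alpha'}J(\infty,\alpha').
\]
Because $J(1-i\tau,\alpha)\to J(\infty,\alpha)$ as $\tau\to\infty$, the right-hand side is the infimum of $J$ over $Z\times\mathbb{R}$, and it is not attained.
\end{rem}

\section{Concluding remarks}

We have proved the well-posedness theorem of \cite{YG} from the basic trace theorem, Green's formula, Rellich's theorem, and the fundamental solution. Compactness and uniqueness of continuation remain the underlying mechanism. The simplification lies in what has to be verified: there is no refined or compact trace theorem, no G\r{a}rding inequality, and no Fredholm theory, and the continuation step reduces to the formula \eqref{rep}. The existence of an optimal impedance then follows from the continuity of operator inversion.

Like the Fredholm argument, the proof gives no explicit value for the constant in \eqref{lower}. The wavenumber-explicit bounds and the discretization estimates in the propositions of \cite{YG} are separate questions and are not addressed here.

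\end{document}
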